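\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\H{{\mathcal H}}
\def\X{{\mathcal X}}
\def\Cone{{\mathcal C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\sc Proof:}}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\title{Pure and Randomized Composite Hypothesis Testing\\ via Logistic Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalized Neyman--Pearson lemma of Leung, Song and Yang, for $L^1$-bounded hypotheses with an alternative that is convex and closed in probability. The optimal test comes from minimizing one smooth function over a cone. No minimax theorem, separation theorem, weak compactness or nonsmooth analysis is used. We deduce the equivalence of pure and randomized testing under each of their three sufficient conditions and, using the super-hedging theorem, their formula for the maximal outperformance probability under either of their two market conditions. One clause of the original lemma, that the least favorable null hypothesis attains the significance level, is false in general. We prove it whenever the Lagrange multiplier is positive, and give a counter-example with a zero multiplier.
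\end{abstract}

\section{Introduction}
An investor who cannot afford to super-hedge a benchmark $F$ may still try to beat it with the largest possible probability. As F\"ollmer and Leukert \cite{FL99} observed, choosing the event on which to succeed is a hypothesis testing problem, with the initial capital as the significance level. The test is \emph{pure}, taking only the values $0$ and $1$, and in an incomplete market the null hypothesis is composite. Convex duality, on the other hand, applies to \emph{randomized} tests, which take values in $[0,1]$.

Leung, Song and Yang \cite{LSY} connect the two problems in three theorems. Their Theorem 2.3 is a generalized Neyman--Pearson lemma: it provides an optimal randomized test, a least favorable pair of hypotheses and a dual formula for the value. Their Theorem 2.10 gives three conditions, each of which makes a pure test optimal, and their Theorem 3.5 applies this to the investor's problem. The difficulty lies in the first of these, whose central step is taken from Cvitani\'c and Karatzas \cite{CK01} and rests on Koml\'os' theorem and nonsmooth convex analysis.

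Other routes to such lemmas are known. Rudloff and Karatzas \cite{RK10} combine the Banach--Alaoglu theorem, a minimax theorem and Fenchel duality, for weakly compact hypotheses. Sun and Ji treat nonlinear expectations by the Mazur--Orlicz theorem \cite{SJ16}, and by the Banach--Alaoglu, minimax and Koml\'os theorems \cite{SJ19}. Gushchin \cite{Gus15} and Gushchin and Leshchenko \cite{GL20} obtain dual characterizations in considerable generality; we have not been able to compare their proofs with ours. For two simple hypotheses there are elementary proofs, a recent one being \cite{Tab26}. For composite hypotheses, every proof that we know obtains the absence of a duality gap from a general theorem of functional or convex analysis. This suggests the following question:
\begin{enumerate}
\item[(Q)] Can the composite lemma be proved briefly from calculus and the basic convergence theorems of integration?
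\end{enumerate}

We show that it can. We replace the positive part $s^+$ in the dual problem by $\log(1+e^s)$, and minimize over the \emph{cone} generated by the hypotheses. A minimizing sequence yields logistic tests
\[X_n=\frac{1}{1+\exp(\mu_nH_n-\lambda_nG_n)}.\]
Perturbing the sequence in the direction of an alternative bounds the limiting power of $X_n$ from below. Perturbing it in the direction of a null hypothesis bounds the limiting size from above. Thus a single inequality, \eqref{eq:key}, leads to the optimal test, its measurability and the dual formula. The only other tool is a known lemma on convex combinations, whose short proof we include.

Both devices have precedents. The lemma on convex combinations is due to Delbaen and Schachermayer \cite[Lemma A1.1]{DS94}. Smooth minimization replaces separation in a well-known proof of Gordan's theorem \cite[Section 2.2]{BL06}, and in Rogers' construction of martingale measures \cite{Rog94}. Liu and Wilde \cite{LW26} use logistic (Fermi--Dirac) smoothing for quantum testing with finitely many hypotheses. Our contribution is to use this smoothing on a cone, where it handles arbitrary $L^1$-bounded families without uniform integrability and without sending a smoothing parameter to zero.

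Section \ref{sec:test} contains the two testing theorems and Section \ref{sec:fin} the portfolio application. Section \ref{sec:end} concludes. The Appendix treats the one clause of \cite[Theorem 2.3]{LSY} that needs correction (see Remark \ref{rem:corr}).

\section{Generalized Composite Hypothesis Testing}\label{sec:test}
Let $(\Omega,\F,\P)$ be a probability space, and let $L^{0,+}$ be the set of non-negative random variables with the topology of convergence in probability. Relations between random variables hold almost surely. A \emph{test} is a random variable with values in $[0,1]$, and it is \emph{pure} if it is an indicator. The alternative $\G$ and the null hypothesis $\H$ satisfy the following throughout.

\begin{assumption}\label{a:1}
The sets $\G,\H\subset L^{0,+}$ are non-empty, $\G$ is convex and closed, and $M:=\sup_{\xi\in\G\cup\H}\E[\xi]<\infty$.
\end{assumption}

\subsection{The Randomized Problem}
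For $x\ge0$, let $\X_x$ be the set of tests $X$ with $\E[HX]\le x$ for all $H\in\H$, and put
\begin{equation}\label{eq:V}
V(x):=\sup_{X\in\X_x}\inf_{G\in\G}\E[GX].
\end{equation}
A test attaining the supremum is called \emph{optimal}. Write $co(\H)$ for the convex hull of $\H$ and $\overline{co(\H)}$ for its closure. By Fatou's lemma, the bounds $\E[H]\le M$ and $\E[HX]\le x$, for $X\in\X_x$, extend to all $H\in\overline{co(\H)}$. The dual objective is
\[J(G,H,a):=xa+\E[(G-aH)^+],\qquad (G,H,a)\in\G\times\overline{co(\H)}\times[0,\infty),\]
and a minimizer of $J$ is called an \emph{optimal triplet}.

\begin{theorem}\label{thm:rand}
Let Assumption \ref{a:1} hold.
\begin{enumerate}[(i)]
\item For every $x\ge0$ there is a $\sigma(\G\cup\H)$-measurable optimal test, and
\begin{equation}\label{eq:dual}
V(x)=\inf_{a\ge0}\Big\{xa+\inf_{\G\times co(\H)}\E[(G-aH)^+]\Big\}.
\end{equation}
The function $V$ is continuous, concave and non-decreasing on $[0,\infty)$.
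\item For every $x>0$ there is an optimal triplet $(\hat G,\hat H,\hat a)$, and $J(\hat G,\hat H,\hat a)=V(x)$. In particular, $(\hat G,\hat H)$ minimizes $\E[(G-\hat aH)^+]$.
\item For $x>0$, every optimal test $\hat X$ and every optimal triplet satisfy
\begin{align}
&\hat X=I_{\{\hat G>\hat a\hat H\}}+BI_{\{\hat G=\hat a\hat H\}},\quad\text{where one can take }B=\hat X,\label{eq:np}\\
&\E[H\hat X]\le x\quad\forall H\in\H,\qquad\text{and}\quad\E[\hat H\hat X]=x\ \text{ if }\hat a>0,\label{eq:size}\\
&V(x)=\E[\hat G\hat X]\le\E[G\hat X]\quad\forall G\in\G.\label{eq:power}
\end{align}
Moreover, $\hat a>0$ whenever $V(x)<\inf_{\G}\E[G]$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first is the $L^1$-bounded case of \cite[Lemma A1.1]{DS94}, proved by the same exponential device as there.

\begin{lemma}\label{lem:conv}
Let $(\xi_n)$ be an $L^1$-bounded sequence of random vectors in $[0,\infty)^d$. Then there are $\eta_n\in C_n:=co\{\xi_n,\xi_{n+1},\dots\}$ that converge almost surely to an integrable limit.
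\end{lemma}
\begin{proof}
Take exponentials coordinatewise and put $\Phi(\eta):=\E\big[|e^{-\eta}|^2\big]$. The numbers $m_n:=\inf_{C_n}\Phi$ increase to some $m\le d$. Choose $\eta_n\in C_n$ with $\Phi(\eta_n)\le m_n+1/n$. For $k\ge n$, the midpoint of $\eta_n$ and $\eta_k$ lies in $C_n$, so
\[\E\big[|e^{-\eta_n}-e^{-\eta_k}|^2\big]=\Phi(\eta_n)+\Phi(\eta_k)-2\Phi\Big(\frac{\eta_n+\eta_k}2\Big)\le m-m_n+\frac2n.\]
Thus $e^{-\eta_n}$ converges in $L^2$, and a subsequence of $(\eta_n)$ converges almost surely in $[0,\infty]^d$. Its $j$-th term lies in $C_j$, and its limit is integrable by Fatou's lemma.
\end{proof}

The second lemma is the main step. Its hypothesis says that each inequality $\E[fX]+c\ge0$ is satisfied by some test, namely $I_{\{f>0\}}$. Its conclusion is that one test satisfies them all.

\begin{lemma}\label{lem:cone}
Let $\Cone\subset L^1\times\R$ be a non-empty convex cone such that $\E[f^+]+c\ge0$ for all $(f,c)\in\Cone$. Then there is a test $X$, measurable with respect to the $\sigma$-algebra generated by these $f$, such that
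\[\E[fX]+c\ge0\qquad\forall(f,c)\in\Cone.\]
\end{lemma}
\begin{proof}
Let $\varphi(s):=\log(1+e^s)$. Then $s^+\le\varphi(s)\le s^++\log2$, and both $\varphi'$ and $\varphi''$ take values in $[0,1]$. By the mean value theorem,
\begin{equation}\label{eq:taylor}
\varphi(s+h)-\varphi(s)\le h\varphi'(s)+\min\{|h|,h^2\}.
\end{equation}
The function $\Psi(f,c):=\E[\varphi(f)]+c$ is finite and non-negative on $\Cone$. Let $(f_n,c_n)$ be a minimizing sequence, and define the tests $X_n:=\varphi'(f_n)$. For $(f,c)\in\Cone$ and $t>0$, the point $(f_n+tf,c_n+tc)$ lies in $\Cone$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:key}
\inf_{\Cone}\Psi-\Psi(f_n,c_n)\le t\Big(\E[fX_n]+c+\E\big[\min\{|f|,tf^2\}\big]\Big).
\end{equation}
Let $n\to\infty$, divide by $t$, and let $t\downarrow0$. The last expectation tends to zero by dominated convergence, so $\liminf_n\E[fX_n]+c\ge0$.

By Lemma \ref{lem:conv}, some $X_n'\in co\{X_n,X_{n+1},\dots\}$ converge almost surely. The test $X:=\limsup_nX_n'$ has the stated measurability, and for every $(f,c)\in\Cone$,
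\[\E[fX]=\lim_n\E[fX_n']\ge\liminf_n\E[fX_n]\ge-c.\]
\end{proof}

We now prove Theorem \ref{thm:rand}.

\medskip
\begin{proof}
For $X\in\X_x$ and any triplet $(G,H,a)$,
\begin{equation}\label{eq:gap}
J(G,H,a)-\E[GX]=a\big(x-\E[HX]\big)+\E\big[(G-aH)^+-(G-aH)X\big].
\end{equation}
The first term on the right and the integrand of the second are non-negative. Hence $V(x)\le J$ everywhere.

(i) Let $v\in[0,M]$ be the right-hand side of \eqref{eq:dual}, so that $V(x)\le v$. Since $\G$ and $co(\H)$ are convex,
\[\Cone:=\big\{(\lambda G-\mu H,\ \mu x-\lambda v):\ \lambda,\mu\ge0,\ G\in\G,\ H\in co(\H)\big\}\]
is a convex cone. On it, $\E[f^+]+c$ equals $\lambda(J(G,H,\mu/\lambda)-v)\ge0$ if $\lambda>0$, and $\mu x\ge0$ if $\lambda=0$. Let $\hat X$ be the $\sigma(\G\cup\H)$-measurable test given by Lemma \ref{lem:cone}. The points $(-H,x)$ and $(G,-v)$ of $\Cone$ give
\[\E[H\hat X]\le x\quad\forall H\in\H,\qquad\E[G\hat X]\ge v\quad\forall G\in\G.\]
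So $\hat X$ is optimal and $V(x)=v$.

By \eqref{eq:dual}, $V$ is an infimum of non-decreasing affine functions. It is therefore non-decreasing, concave and upper semicontinuous. Concavity gives continuity on $(0,\infty)$, and the other two properties give continuity at $0$.

(ii) Choose $(G_n,H_n,a_n)$ with $J(G_n,H_n,a_n)\to v$. Since $x>0$, the sequence $(a_n)$ is bounded, and we may assume $a_n\to\hat a$. Replacing $a_n$ by $\hat a$ changes $J$ by at most $(x+M)|a_n-\hat a|$, so $J(G_n,H_n,\hat a)\to v$. Lemma \ref{lem:conv}, applied to $(G_n,H_n)$, gives convex combinations $(G_n',H_n')$ converging almost surely to some $(\hat G,\hat H)\in\G\times\overline{co(\H)}$. By Fatou's lemma and the convexity of $J(\cdot,\cdot,\hat a)$,
\[J(\hat G,\hat H,\hat a)\le\liminf_nJ(G_n',H_n',\hat a)\le v.\]
As $J\ge v$ everywhere, this triplet is optimal.

(iii) For any optimal test and triplet, $v\le\E[\hat G\hat X]\le J(\hat G,\hat H,\hat a)=v$. This proves \eqref{eq:power} and shows that both terms on the right of \eqref{eq:gap} vanish. The first gives \eqref{eq:size}. The second forces $\hat X=1$ on $\{\hat G>\hat a\hat H\}$ and $\hat X=0$ on $\{\hat G<\hat a\hat H\}$, which is \eqref{eq:np}. Finally, $\hat a=0$ implies $V(x)=J(\hat G,\hat H,0)=\E[\hat G]\ge\inf_\G\E[G]$.
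\end{proof}

\begin{remark}\rm
Lemma \ref{lem:cone} is not new as a statement. It follows from the Mazur--Orlicz theorem and the duality $(L^1)^*=L^\infty$, or from a minimax theorem and the weak-$*$ compactness of the set of tests. The direct proof is short because a cone lets us add $tf$ to $f_n$ without shrinking $f_n$. The error term in \eqref{eq:key} then does not depend on $n$, so we need neither a bound on $(f_n)$ nor a minimizer of $\Psi$.
\end{remark}

\begin{remark}\label{rem:corr}\rm
Theorem \ref{thm:rand} contains every assertion of \cite[Theorem 2.3]{LSY}, except that the relation $\E[H\hat X]\le\E[\hat H\hat X]=x$ is stated there also when $\hat a=0$. In that case it can fail. This is clear for $x>\sup_\H\E[H]$, and Example \ref{exm:fail} shows that it can also happen for smaller $x$. Proposition \ref{prop:ui} restores the relation when $\H$ is uniformly integrable and $0<x\le\sup_\H\E[H]$. Theorems \ref{thm:pure} and \ref{thm:fin} below are unaffected.
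\end{remark}

\subsection{When Pure and Randomized Testing Are Equivalent}
For $x\ge0$, the value of the pure testing problem is
\begin{equation}\label{eq:V1}
V_1(x):=\sup_{A\in\F:\ I_A\in\X_x}\ \inf_{G\in\G}\E[GI_A].
\end{equation}
Clearly $V_1\le V$, and the inequality can be strict \cite[Example 2.4]{LSY}. The next result is \cite[Theorem 2.10]{LSY}. The two tie-breaking constructions in its proof come from that paper.

\begin{theorem}\label{thm:pure}
Let Assumption \ref{a:1} hold, together with one of the following:
\begin{enumerate}
\item[{\rm(C1)}] $\G$ and $\H$ are singletons, and some random variable $Y$ has a continuous distribution function;
\item[{\rm(C2)}] some random variable $Y$ with a continuous distribution function is independent of $\sigma(\G\cup\H)$;
\item[{\rm(C3)}] for each $0<x<\sup_\H\E[H]$, some optimal triplet satisfies $\P\{\hat G=\hat a\hat H\}=0$.
\end{enumerate}
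Then for every $x\ge0$ a single indicator solves both \eqref{eq:V} and \eqref{eq:V1}. Consequently $V_1=V$, and $V_1$ is continuous, concave and non-decreasing.
\end{theorem}
\begin{proof}
It suffices to find a pure test that is optimal for \eqref{eq:V}. Let $\hat X$ be the test from Theorem \ref{thm:rand}(i). If $x=0$, then $I_{\{\hat X>0\}}$ belongs to $\X_0$ and dominates $\hat X$, so it is optimal. If $x\ge\sup_\H\E[H]$, the constant $1$ is optimal. Now let $0<x<\sup_\H\E[H]$.

Under (C1), write $\G=\{\hat G\}$ and $\H=\{\hat H\}$, let $(\hat G,\hat H,\hat a)$ be an optimal triplet, and put
\[A_y:=\{\hat G>\hat a\hat H\}\cup\{\hat G=\hat a\hat H,\ Y<y\},\qquad y\in[-\infty,\infty].\]
The map $y\mapsto\E[\hat HI_{A_y}]$ is continuous by dominated convergence, and $I_{A_{-\infty}}\le\hat X\le I_{A_\infty}$ by \eqref{eq:np}. Hence $\E[\hat HI_{A_y}]=\E[\hat H\hat X]$ for some $y$. Since $I_{A_y}=\hat X$ outside $\{\hat G=\hat a\hat H\}$,
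\[\E[\hat G(I_{A_y}-\hat X)]=\hat a\,\E[\hat H(I_{A_y}-\hat X)]=0,\]
so $I_{A_y}$ is optimal.

Under (C2), let $F_Y$ be the distribution function of $Y$. Then $U:=F_Y(Y)$ is uniform on $[0,1]$ and independent of $\sigma(\G\cup\H)$, so $\E[I_{\{U<\hat X\}}\,|\,\sigma(\G\cup\H)]=\hat X$. Thus $\E[\xi I_{\{U<\hat X\}}]=\E[\xi\hat X]$ for all $\xi\in\G\cup\H$, and $I_{\{U<\hat X\}}$ is optimal.

Under (C3), $\hat X$ is already pure by \eqref{eq:np}.
\end{proof}

\section{Outperformance Portfolio Optimization}\label{sec:fin}
We use the market of \cite[Section 3.1]{LSY}. The filtration $(\F_t)_{0\le t\le T}$ satisfies the usual conditions, the interest rate is zero, and the stock price $S$ is a non-negative locally bounded semimartingale. The densities on $\F_T$ of the equivalent local martingale measures form a convex set $\mathcal Z$, assumed non-empty. Let $\mathcal A(x)$ be the set of strategies $\pi$ whose wealth $X^{x,\pi}_t=x+\int_0^t\pi_u\,dS_u$ is well defined and non-negative. The benchmark is an $\F_T$-measurable $F\ge0$ with $F_0:=\sup_{\mathcal Z}\E[ZF]<\infty$, and the maximal outperformance probability is
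\[\widetilde V(x):=\sup_{\pi\in\mathcal A(x)}\P\{X_T^{x,\pi}\ge F\},\qquad x\ge0.\]

As in \cite{LSY}, the link with testing is the super-hedging theorem \cite{DS94,Kra96}. It states that, for an $\F_T$-measurable $C\ge0$ and $x\ge0$, some $\pi\in\mathcal A(x)$ satisfies $X_T^{x,\pi}\ge C$ if and only if $\sup_{\mathcal Z}\E[ZC]\le x$. With it we recover \cite[Theorem 3.5]{LSY}.

\begin{theorem}\label{thm:fin}
In this market, assume one of the following:
\begin{enumerate}
\item $\mathcal Z$ is a singleton, and some $\F_T$-measurable random variable has a continuous distribution function;
\item for each $a>0$, the map $Z\mapsto\E[(1-aZF)^+]$ has a minimizer $\hat Z_a\in\mathcal Z$ with $\P\{a\hat Z_aF=1\}=0$.
\end{enumerate}
Then
\begin{equation}\label{eq:fin}
\widetilde V(x)=\inf_{a\ge0,\ Z\in\mathcal Z}\big\{xa+\E[(1-aZF)^+]\big\},\qquad x\ge0.
\end{equation}
Moreover, $\widetilde V$ is continuous, concave and non-decreasing, with $\widetilde V(0)=\P\{F=0\}$ and $\widetilde V(x)=1$ for $x\ge F_0$.
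\end{theorem}
\begin{proof}
Work on $(\Omega,\F_T,\P)$ with $\G=\{1\}$ and $\H=\{ZF:Z\in\mathcal Z\}=co(\H)$, so that Assumption \ref{a:1} holds. By the super-hedging theorem with $C=FI_A$, we have $I_A\in\X_x$ if and only if $A\subset\{X_T^{x,\pi}\ge F\}$, up to a null set, for some $\pi\in\mathcal A(x)$. Hence $\widetilde V=V_1$.

Condition 1 implies (C1). We check that condition 2 implies (C3). Let $x>0$ and let $(1,\hat H,\hat a)$ be an optimal triplet. If $\hat a=0$, the event $\{1=\hat a\hat H\}$ is empty. If $\hat a>0$, bounded convergence shows that $\hat Z_{\hat a}F$ minimizes $\E[(1-\hat aH)^+]$ over the closure of $\H$ as well. So $(1,\hat Z_{\hat a}F,\hat a)$ is an optimal triplet with the property required in (C3).

Theorem \ref{thm:pure} now gives $\widetilde V=V$, and Theorem \ref{thm:rand}(i) gives \eqref{eq:fin}, continuity, concavity and monotonicity. Since every $Z$ is strictly positive, $I_A\in\X_0$ exactly when $A\subset\{F=0\}$ up to a null set. For $x\ge F_0$ we may take $A=\Omega$.
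\end{proof}

\section{Conclusions and Extensions}\label{sec:end}
The testing theorems of \cite{LSY} reduce to the first-order inequality \eqref{eq:key}, convergence of convex combinations, and the identity \eqref{eq:gap}. The proof also shows where each assumption enters. Theorem \ref{thm:rand}(i) needs only that $\G$ is convex and that each member of $\G\cup\H$ is integrable. Closedness and the uniform $L^1$ bound serve to produce the optimal triplet.

Other testing problems correspond to other cones. For example, let $\G$ and $\H$ be convex sets of probability densities at total variation distance $\delta=\inf_{\G\times\H}\E[(G-H)^+]$. Lemma \ref{lem:cone}, applied to the points $\lambda(G-H,-\delta)$ with $\lambda\ge0$, gives a test with $\E[GX]-\E[HX]\ge\delta$ for all $G$ and $H$. This is the non-trivial half of the Kraft--Le Cam theorem; see \cite[Theorem 1.1]{LRR26}. Our method relies on the dominating measure $\P$ and does not cover the non-dominated problems of \cite{LRR26}.

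\appendix
\section{Appendix}
\subsection{Counter-example for Remark \ref{rem:corr}}
\begin{example}\label{exm:fail}\rm
Let $\Omega=\{0,1,2,\dots\}$ with $\P\{k\}=2^{-k-1}$, and write $e_k:=I_{\{k\}}/\P\{k\}$. Take $\G=\{G\}$ and $\H=\{H_n:n\ge2\}$, where
\[G=I_{\Omega\setminus\{0\}},\qquad H_n=\Big(1-\frac1n\Big)(e_0+e_n).\]
Assumption \ref{a:1} holds and $\sup_\H\E[H]=2$. Fix $x\in[1,2)$. The test $G$ belongs to $\X_x$, so every optimal test $\hat X$ equals $1$ on $\Omega\setminus\{0\}$. With $b:=\hat X(0)$, it follows that $\sup_n\E[H_n\hat X]=1+b\le x$.

Any $\hat H\in\overline{co(\H)}$ is a pointwise limit of convex combinations $\sum_nw_n^jH_n$. Evaluating at $n\ge2$ shows that $w_n^j$ converges to some $w_n$, and $\sum_nw_n\le1$. Evaluating at $0$ shows that $\E[\hat HI_{\{0\}}]\le1$. Therefore
\[\E[\hat H\hat X]\le\sum_{n\ge2}w_n\Big(1-\frac1n\Big)+b<1+b=\sup_{H\in\H}\E[H\hat X]\le x.\]
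So both parts of the relation in Remark \ref{rem:corr} fail, for every optimal test and every $\hat H\in\overline{co(\H)}$. By \eqref{eq:size}, necessarily $\hat a=0$.
\end{example}

\subsection{Attaining the Significance Level When $\hat a=0$}
\begin{proposition}\label{prop:ui}
Let Assumption \ref{a:1} hold, let $\H$ be uniformly integrable, and let $0<x\le\sup_\H\E[H]$. Then some $\sigma(\G\cup\H)$-measurable optimal test and some optimal triplet satisfy $\E[\hat H\hat X]=x$.
\end{proposition}
\begin{proof}
Take $\hat X$ and $(\hat G,\hat H,\hat a)$ from Theorem \ref{thm:rand}(i) and (ii). By \eqref{eq:size}, we may assume $\hat a=0$. For $t\in[0,1]$, put $X_t:=\hat X+t(1-\hat X)$ and $s(t):=\sup_\H\E[HX_t]$. The function $s$ is $M$-Lipschitz and $s(0)\le x\le s(1)$, so $s(t)=x$ for some $t$. This $X_t$ belongs to $\X_x$ and dominates $\hat X$, so it is optimal.

Choose $H_n\in\H$ with $\E[H_nX_t]\to x$. Lemma \ref{lem:conv} gives convex combinations of its tails that converge almost surely to some $H^*\in\overline{co(\H)}$. They also converge in $L^1$, because $co(\H)$ is uniformly integrable, and so $\E[H^*X_t]=x$. Since $J(\hat G,H,0)$ does not depend on $H$, the triplet $(\hat G,H^*,0)$ is optimal.
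\end{proof}

\end{document}
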